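\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bO}{\mathbf{0}}
\newcommand{\tB}{\tilde{\mathbf{B}}}
\newcommand{\tL}{\tilde{\mathbf{L}}}
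\newcommand{\lmax}{\lambda_{\max}}

\title{Exact Stability Bounds for Continuous Simplicial Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Continuous simplicial neural networks process signals with the heat kernels of the lower and upper Hodge Laplacians. For the COSIMO model, Einizade, Thanou, Malliaros and Giraldo showed that an error of norm $\epsilon$ in an incidence matrix changes such a kernel by at most $t\delta e^{t\delta}$, where $t$ is the diffusion time and $\delta=2\sqrt{\lmax}\,\epsilon+\epsilon^2$. In this work, we determine the exact worst case in terms of the same three quantities. It is
\[
\max_{0\le \xi\le\sqrt{\lmax}}\bigl(e^{-t\xi^2}-e^{-t(\xi+\epsilon)^2}\bigr),
\]
the error caused by shifting a single singular value. This is strictly smaller than the earlier bound for all $t,\epsilon>0$, and it never exceeds $\sqrt{2t/e}\,\epsilon$, however large the complex. Underlying it is a matrix inequality which shows that the operator modulus of continuity of the Gaussian equals its ordinary modulus of continuity. We prove that the bound is optimal on unweighted simplicial complexes of every order. We also determine, up to absolute constants, the worst case on each individual complex that contains a cycle.
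\end{abstract}

\section{Introduction}

Simplicial neural networks (SNNs) learn from signals on the nodes, edges and higher-order simplices of a complex \cite{ebli,yang}. The complex enters these models through its incidence matrices, which are often estimated from data. A stability theorem says how much of the estimation error reaches the output.

The continuous simplicial neural network (COSIMO) of Einizade \textit{et al.}~\cite{cosimo} is built from heat filters $e^{-t\bL}$, where $\bL=\bB^\top\bB$ and $\bB$ is an incidence matrix or its transpose. Their stability theorem bounds the effect of replacing $\bB$ by $\bB+\bE$. The bound grows exponentially with the receptive field $t$ and with $\sqrt{\lmax(\bL)}$. Since two heat filters never differ by more than $1$ in norm, it becomes uninformative for large receptive fields and for complexes with high degrees. This raises the question: \textit{how large can the error really be?}

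The obstacle is that the true and perturbed Laplacians need not commute. For a general frequency response, the rotation of eigenvectors can cost much more than the motion of eigenvalues \cite{apmoduli,apsurvey}. We show that for heat filters it adds nothing to the worst case, at any noise level and any diffusion time. Our contributions are the following:
\begin{itemize}
\item We find the exact worst-case error of a heat filter as a function of $t$, $\|\bE\|$ and $\lmax(\bL)$ (Theorem~\ref{thm:heat}).
\item We deduce a stability theorem for COSIMO with the same hypotheses as in \cite{cosimo} and strictly smaller coefficients (Theorem~\ref{thm:main}). We also give a bound for multilayer networks that does not depend on the complex (Proposition~\ref{prop:network}).
\item We show that neither coefficient can be reduced, even on unweighted simplicial complexes (Theorem~\ref{thm:sharp} and Corollary~\ref{cor:sharp}).
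\item We give upper and lower bounds, matching up to absolute constants, on each fixed complex that contains a cycle (Theorem~\ref{thm:fixed}).
\end{itemize}

\section{Related Work}

Stability of graph neural networks with Lipschitz and integral Lipschitz filters was studied by Gama \textit{et al.}~\cite{gama}. Yang and Isufi \cite{yang} treated polynomial simplicial filters under relative perturbations. More recently, Jebali \textit{et al.}~\cite{storm} analyzed recurrent simplicial models with polynomial filters under errors in the incidence weights, with constants that depend on the norms of the boundary operators. For continuous models, Song \textit{et al.}~\cite{song} studied graph diffusion, and Einizade \textit{et al.}~\cite{cosimo} extended their analysis to Hodge Laplacians using Van Loan's estimate for the matrix exponential \cite{vanloan}. Koke \textit{et al.}~\cite{koke} bound the output error of graph networks in terms of distances between heat kernels, which are the quantities we estimate here.

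The closest mathematical work is the theory of operator Lipschitz functions and operator moduli of continuity, for which we refer to Aleksandrov and Peller \cite{apmoduli,apsurvey}. Its Fourier criterion already improves on \cite{cosimo} when $t\lmax$ is large: it gives the bound $2\sqrt{t/\pi}\,\epsilon$, as we recall in Section~\ref{sec:known}. We therefore do not claim the order $\sqrt t\,\epsilon$ as new. The criterion is exact for functions with a positive definite derivative, but equality of the operator and scalar Lipschitz constants is exceptional in general \cite[Section~1.1]{apsurvey}. For the Gaussian, it leaves a gap between $\sqrt{2/e}\approx0.858$ and $2/\sqrt\pi\approx1.128$.

We close this gap and, beyond the Lipschitz constant, identify the whole modulus of continuity and its dependence on $\lmax$. We are not aware of an earlier determination of any of these. Our proof starts with standard tools: Duhamel's formula, used for squares of perturbed operators in, e.g., \cite{suijlekom}, and a weighted arithmetic--geometric mean inequality, as in the mean value trace inequalities of \cite{pmt}. The new step is to fit time-dependent weights to the extremal scalar pair, and then to dominate the resulting matrix functions by affine functions of the two heat filters.

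\section{Preliminaries}

\subsection{Notation and Simplicial Complexes}

\textbf{Notation.} Matrices and vectors are real and are written in boldface. The symbol $\|\cdot\|$ is the Euclidean norm for vectors and the spectral norm for matrices, and $\|\cdot\|_F$ is the Frobenius norm. For symmetric matrices, $\bP\preceq\bQ$ means that $\bQ-\bP$ is positive semidefinite. Diffusion times and error bounds are positive throughout.

\textbf{Hodge Laplacians.} Let $\mathcal X$ be a finite simplicial complex with oriented simplices, and let $\mathcal X_k$ be its set of $k$-simplices. The incidence matrix $\bB_k\in\{-1,0,1\}^{|\mathcal X_{k-1}|\times|\mathcal X_k|}$ represents the boundary map, so $\bB_k\bB_{k+1}=\bO$. A $k$-cycle is an element of $\ker\bB_k$. The lower and upper Laplacians are
\[
\bL_{k,d}=\bB_k^\top\bB_k,\qquad \bL_{k,u}=\bB_{k+1}\bB_{k+1}^\top .
\]
Both have the form $\bB^\top\bB$, with $\bB=\bB_k$ and $\bB=\bB_{k+1}^\top$, respectively. Incidence matrices that do not exist are treated as zero and are not perturbed.

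\subsection{Continuous Simplicial Filters and Known Bounds}
\label{sec:known}

\textbf{The COSIMO filter.} Given receptive fields $t_d,t_u$ and initial conditions $\bx_{k,d}(0)$, $\bx_{k,u}(0)$, $\bx_k(0,0)$ in $\mathbb R^{|\mathcal X_k|}$, the filter of \cite{cosimo} returns
\begin{equation}
\label{eq:filter}
\bx_k'=e^{-t_d\bL_{k,d}}\bigl(\bx_{k,d}(0)+\bx_k(0,0)\bigr)+e^{-t_u\bL_{k,u}}\bigl(\bx_{k,u}(0)+\bx_k(0,0)\bigr).
\end{equation}
With multidimensional features, weight matrices and an entrywise nonlinearity $\sigma$, layer $l$ of the network is
\begin{equation}
\label{eq:layer}
\begin{split}
\bX_k^l=\sigma\bigl(&e^{-t_d\bL_{k,d}}\bB_k^\top\bX_{k-1}^{l-1}\boldsymbol\Theta^l_{k,d}
+e^{-t_u\bL_{k,u}}\bB_{k+1}\bX_{k+1}^{l-1}\boldsymbol\Theta^l_{k,u}\\
&+e^{-t_d\bL_{k,d}}\bX_k^{l-1}\boldsymbol\Psi^l_{k,d}
+e^{-t_u\bL_{k,u}}\bX_k^{l-1}\boldsymbol\Psi^l_{k,u}\bigr).
\end{split}
\end{equation}

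\textbf{Perturbation model.} As in \cite{cosimo}, we let
\begin{equation}
\label{eq:model}
\tB_k=\bB_k+\bE_k,\qquad \tB_{k+1}=\bB_{k+1}+\bE_{k+1},\qquad \|\bE_k\|\le\epsilon_k,\quad\|\bE_{k+1}\|\le\epsilon_{k+1},
\end{equation}
with no other restriction on the errors. We write $\tilde\bx_k'$ for \eqref{eq:filter} computed with the perturbed Laplacians and the same initial conditions, and we set $\delta_{\bX_k}:=\|\tilde\bx'_k-\bx'_k\|$. The stability theorem of \cite{cosimo} states that
\begin{equation}
\label{eq:old}
\delta_{\bX_k}\le C_d\bigl(\|\bx_{k,d}(0)\|+\|\bx_k(0,0)\|\bigr)+C_u\bigl(\|\bx_{k,u}(0)\|+\|\bx_k(0,0)\|\bigr)
\end{equation}
holds with $C_d=t_d\delta_{k,d}e^{t_d\delta_{k,d}}$ and $C_u=t_u\delta_{k,u}e^{t_u\delta_{k,u}}$, where
\[
\delta_{k,d}=2\sqrt{\lmax(\bL_{k,d})}\,\epsilon_k+\epsilon_k^2,\qquad
\delta_{k,u}=2\sqrt{\lmax(\bL_{k,u})}\,\epsilon_{k+1}+\epsilon_{k+1}^2 .
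\]

\textbf{The Fourier bound.} We use the next result for comparison and in Proposition~\ref{prop:network} only.

\begin{lemma}[Theorem 1.1.1 in \cite{apsurvey}]
\label{lem:fourier}
If $f'(\xi)=\int e^{iz\xi}\,d\nu(z)$ for a complex measure $\nu$ on $\mathbb R$, then $\|f(\tilde\bA)-f(\bA)\|\le|\nu|(\mathbb R)\,\|\tilde\bA-\bA\|$ for all symmetric $\bA,\tilde\bA$.
\end{lemma}

We have $e^{-t\xi^2}=\mathbb E\,e^{iZ\xi}$ for $Z\sim\mathcal N(0,2t)$. Applying the lemma to this function and to the symmetric dilations
\begin{equation}
\label{eq:dilation}
\bA=\begin{bmatrix}\bO&\bB^\top\\ \bB&\bO\end{bmatrix},\qquad
\tilde\bA=\begin{bmatrix}\bO&\tB^\top\\ \tB&\bO\end{bmatrix}
\end{equation}
gives $\|e^{-t\tB^\top\tB}-e^{-t\bB^\top\bB}\|\le\mathbb E|Z|\,\|\tB-\bB\|=2\sqrt{t/\pi}\,\|\tB-\bB\|$.

The results of the next two sections are proved in Appendices~\ref{app:scalar}--\ref{app:fixed}.

\section{Exact Stability of Continuous Simplicial Filters}

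We first compute the worst case for $1\times1$ matrices. We then show that larger matrices do no worse, and apply this to COSIMO.

\subsection{The Scalar Worst Case}

\begin{definition}
For $t,\epsilon>0$ and $\lambda\in[0,\infty]$, let
\begin{equation}
\label{eq:Omega}
\Omega(t,\epsilon,\lambda):=\max_{\xi\ge0,\ \xi^2\le\lambda}\bigl(e^{-t\xi^2}-e^{-t(\xi+\epsilon)^2}\bigr).
\end{equation}
\end{definition}

\begin{proposition}
\label{prop:scalar}
Let $\delta:=2\sqrt\lambda\,\epsilon+\epsilon^2$. The equation $t(2\xi\epsilon+\epsilon^2)=\ln(1+\epsilon/\xi)$ has a unique positive solution $\xi_*$, and the maximum in \eqref{eq:Omega} is attained at $\min\{\sqrt\lambda,\xi_*\}$. Its value is
\begin{equation}
\label{eq:closed}
\Omega(t,\epsilon,\lambda)=
\begin{cases}
e^{-t\lambda}\,(1-e^{-t\delta})&\text{if }\sqrt\lambda\le\xi_*,\\[2pt]
2\sinh(h)\,e^{-h\coth(2h)}&\text{if }\sqrt\lambda\ge\xi_*,
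\end{cases}
\end{equation}
where $h>0$ is defined by $2h\tanh h=t\epsilon^2$. Moreover,
\begin{equation}
\label{eq:simple}
\Omega(t,\epsilon,\lambda)\le\min\bigl\{1-e^{-t\delta},\ \sqrt{2t/e}\;\epsilon\bigr\},
\end{equation}
and if $2t\lambda\ge1$, then $\Omega(t,\epsilon,\lambda)/\epsilon\to\sqrt{2t/e}$ as $\epsilon\to0$.
\end{proposition}

There are thus two regimes. Below the threshold $\xi_*^2$, the most sensitive frequency is the highest one. Above it, $\lambda$ plays no role and the worst case depends only on $t\epsilon^2$.

\subsection{Perturbation of a Heat Filter}

The following theorem is our central result.

\begin{theorem}
\label{thm:heat}
Let $\bB$ and $\tB$ be matrices of the same size with $\|\tB-\bB\|\le\epsilon$, and let $\bL=\bB^\top\bB$ and $\tL=\tB^\top\tB$. Then, for every $t>0$,
\begin{equation}
\label{eq:heat}
\bigl\|e^{-t\tL}-e^{-t\bL}\bigr\|\le\Omega\bigl(t,\epsilon,\lmax(\bL)\bigr).
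\end{equation}
For any prescribed values of $t$, $\epsilon$ and $\lmax(\bL)$, there is a pair $\bB,\tB$ for which equality holds.
\end{theorem}

Theorem~\ref{thm:heat} requires neither a spectral gap nor a small $\epsilon$, and it does not involve the size of the matrices.

\begin{remark}
The proof also applies to bounded operators between Hilbert spaces, with adjoints in place of transposes. For self-adjoint operators it gives
\[
\sup_{\|\tilde\bA-\bA\|\le\epsilon}\bigl\|e^{-\tilde\bA^2}-e^{-\bA^2}\bigr\|=\sup_{|a-b|\le\epsilon}\bigl|e^{-a^2}-e^{-b^2}\bigr|\qquad\text{for all }\epsilon>0 .
\]
In the terminology of \cite{apmoduli}, the operator and scalar moduli of continuity of the Gaussian coincide. In particular, its operator Lipschitz norm is $\sqrt{2/e}$.
\end{remark}

\subsection{Stability Analysis of COSIMO}

Applying Theorem~\ref{thm:heat} to the lower and upper Laplacians gives the improved stability theorem.

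\begin{theorem}
\label{thm:main}
Under the perturbation model \eqref{eq:model}, the error of the filter \eqref{eq:filter} satisfies
\begin{equation}
\label{eq:main}
\delta_{\bX_k}\le\Omega_d\,\|\bx_{k,d}(0)+\bx_k(0,0)\|+\Omega_u\,\|\bx_{k,u}(0)+\bx_k(0,0)\|,
\end{equation}
where $\Omega_d:=\Omega(t_d,\epsilon_k,\lmax(\bL_{k,d}))$ and $\Omega_u:=\Omega(t_u,\epsilon_{k+1},\lmax(\bL_{k,u}))$.
\end{theorem}

Since $\Omega\le1-e^{-t\delta}<t\delta e^{t\delta}$, both coefficients are always strictly smaller than those of \cite{cosimo}. For example, when $t=2$, $\lmax=9$ and $\epsilon=0.1$, the earlier coefficient exceeds $4.1$, while $\Omega<0.122$. The next corollary removes the complex from the coefficients altogether.

\begin{corollary}
\label{cor:main}
For every complex and all $\epsilon_k,\epsilon_{k+1}$,
\[
\delta_{\bX_k}\le\sqrt{2/e}\,\Bigl(\sqrt{t_d}\,\epsilon_k\,\|\bx_{k,d}(0)+\bx_k(0,0)\|+\sqrt{t_u}\,\epsilon_{k+1}\,\|\bx_{k,u}(0)+\bx_k(0,0)\|\Bigr).
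\]
\end{corollary}

The estimate $\delta_{\bX_k}=\mathcal O(\epsilon_k)+\mathcal O(\epsilon_{k+1})$, obtained in \cite{cosimo} for small errors, therefore holds at all noise levels with explicit constants.

Like \eqref{eq:old}, Theorem~\ref{thm:main} keeps the initial conditions fixed. In the network \eqref{eq:layer}, the projections $\bB_k^\top\bX_{k-1}$ and $\bB_{k+1}\bX_{k+1}$ are perturbed too. Lemma~\ref{lem:fourier} controls these terms, and the usual layer-by-layer argument \cite{gama} then gives the following.

\begin{proposition}
\label{prop:network}
Let $\sigma$ be $1$-Lipschitz with $\sigma(0)=0$, and let all weight matrices in \eqref{eq:layer} have norm at most $\mu$. Let $\tilde\bX^l_k$ be computed from the same input and weights, with every occurrence of each $\bB_j$ replaced by $\tB_j$, where $\|\tB_j-\bB_j\|\le\epsilon$. Then, for $l\ge1$,
\[
\max_k\|\tilde\bX_k^l-\bX_k^l\|_F\le l\,\mu^l\,\Gamma^{l-1}\,\eta\,\max_k\|\bX_k^0\|_F,
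\]
where $\Gamma:=2+(2et_d)^{-1/2}+(2et_u)^{-1/2}$ and $\eta:=2\epsilon+\Omega(t_d,\epsilon,\infty)+\Omega(t_u,\epsilon,\infty)$.
\end{proposition}

\section{Understanding the Worst Case on Simplicial Complexes}

Incidence matrices are special, so they might obey a better bound than arbitrary matrices. We first show that in general they do not, and then study a single given complex. For a matrix $\bB$, define
\[
W(\bB,t,\epsilon):=\max_{\|\bE\|\le\epsilon}\bigl\|e^{-t(\bB+\bE)^\top(\bB+\bE)}-e^{-t\bB^\top\bB}\bigr\| .
\]

\subsection{Optimality of the Coefficients}

\begin{theorem}
\label{thm:sharp}
Let $j\ge1$ and $t,\epsilon>0$, and let $\bB$ stand for either $\bB_j$ or $\bB_j^\top$.
\begin{itemize}
\item[(i)] On every complex for which $\lambda:=\|\bB_j\|^2$ satisfies $0<\sqrt\lambda\le\xi_*$, we have $W(\bB,t,\epsilon)=\Omega(t,\epsilon,\lambda)$.
\item[(ii)] Let $\lambda\ge2j+2$ be an even integer, or let $\lambda=\infty$. The supremum of $W(\bB,t,\epsilon)$ over all finite simplicial complexes with $\|\bB_j\|^2\le\lambda$ equals $\Omega(t,\epsilon,\lambda)$.
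\end{itemize}
\end{theorem}

The condition in (i) is equivalent to $t\delta\le\ln(1+\epsilon/\sqrt\lambda)$. Hence \eqref{eq:heat} is attained on every complex for all sufficiently short times. Part (ii) covers all times and noise levels. The perturbations used in the proof leave the kernel and image of $\bB_j$ unchanged, so they preserve the identities $\bB_k\bB_{k+1}=\bO$ and all Betti numbers.

\begin{corollary}
\label{cor:sharp}
Let $k\ge1$. Suppose that \eqref{eq:old} holds for all complexes, initial conditions and perturbations \eqref{eq:model}, with coefficients $C_d(t_d,\epsilon_k,\lmax(\bL_{k,d}))$ and $C_u(t_u,\epsilon_{k+1},\lmax(\bL_{k,u}))$ that are nondecreasing in their last argument. Then
\[
C_d(t,\epsilon,\lambda)\ge\Omega(t,\epsilon,\lambda)\quad\text{and}\quad C_u(t,\epsilon,\lambda)\ge\Omega(t,\epsilon,\lambda)
\]
for all $t,\epsilon>0$ and all even integers $\lambda\ge2k+4$. In particular, the constant $\sqrt{2/e}$ in Corollary~\ref{cor:main} cannot be lowered.
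\end{corollary}

\subsection{The Worst Case on a Fixed Complex}

A given complex can be more stable than \eqref{eq:heat} indicates if it has no eigenvalue of order $1/t$. The next theorem quantifies this gain.

\begin{theorem}
\label{thm:fixed}
Let $j\ge1$, let $\mathcal X$ have a nonzero $j$-cycle, and let $\bB$ be $\bB_j$ or $\bB_j^\top$. Define $\kappa:=\max_\xi\min\{t\xi,1/\xi\}$, where $\xi$ ranges over the nonzero singular values of $\bB_j$. Then, for all $t,\epsilon>0$,
\[
\tfrac14\min\{1,\ \kappa\epsilon+t\epsilon^2\}\le W(\bB,t,\epsilon)\le\min\{1,\ 5\kappa\epsilon+t\epsilon^2\}.
\]
The upper bound holds for every nonzero matrix $\bB$.
\end{theorem}

The hypothesis holds, for instance, whenever $\mathcal X$ has a $(j+1)$-simplex. On a fixed complex, $\kappa$ stays bounded as $t\to\infty$. The loss of stability at large receptive fields is therefore due to the term $t\epsilon^2$, which comes from lifting a zero eigenvalue. Since $\kappa\le\sqrt t$, the worst-case error on such a complex is small if and only if $t\epsilon^2$ is small.

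\section{Conclusion and Limitations}

We determined the exact worst-case error of Hodge heat filters under additive errors in the incidence matrices. This replaces the coefficients in the stability theorem of \cite{cosimo} by optimal ones. It also shows that the scale of receptive fields that tolerate noise of size $\epsilon$ is $\epsilon^{-2}$, regardless of the size and the degrees of the complex.

Each coefficient in \eqref{eq:main} is optimal on its own, but we do not claim that one input makes both terms extremal at once. We also do not claim that Proposition~\ref{prop:network} is optimal in the depth. Our results concern exact matrix exponentials and worst-case errors. Truncated eigendecompositions are not covered, and random or sparse errors may admit smaller bounds.

\appendix

\section{Proof of Proposition~\ref{prop:scalar}}
\label{app:scalar}

\begin{proof}
Since $\Omega(t,\epsilon,\lambda)=\Omega(1,\sqrt t\,\epsilon,t\lambda)$, we may rescale and take $t=1$. For $a>0$, write $b=a+\epsilon$ and
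\begin{equation}
\label{eq:wrho}
w(a):=e^{-a^2}-e^{-b^2},\qquad
\rho(a):=\frac{be^{-b^2}}{ae^{-a^2}}=\Bigl(1+\frac\epsilon a\Bigr)e^{-2a\epsilon-\epsilon^2}.
\end{equation}
Then $w'(a)=2ae^{-a^2}(\rho(a)-1)$. The function $\rho$ decreases strictly from $\infty$ to $0$, and the equation for $\xi_*$ is $\rho(\xi_*)=1$. So $\xi_*$ exists and is unique, and $w$ increases on $[0,\xi_*]$ and decreases afterwards. This locates the maximum and gives the first case of \eqref{eq:closed}.

For the second case, take $a=\xi_*$ and $h=(b^2-a^2)/2$. The equation $\rho(a)=1$ reads $b/a=e^{2h}$, so
\[
\epsilon^2=(b^2-a^2)\frac{b-a}{b+a}=2h\tanh h,\qquad
\frac{a^2+b^2}2=h\,\frac{b^2+a^2}{b^2-a^2}=h\coth(2h).
\]
It remains to substitute into $w(a)=2\sinh(h)\,e^{-(a^2+b^2)/2}$.

For $0\le a\le\sqrt\lambda$, we have $w(a)=e^{-a^2}(1-e^{-2a\epsilon-\epsilon^2})\le1-e^{-\delta}$. The mean value theorem gives $w(a)\le\epsilon\max_\xi 2\xi e^{-\xi^2}=\sqrt{2/e}\,\epsilon$. This proves \eqref{eq:simple}. Finally, if $2\lambda\ge1$, then $\Omega\ge w(1/\sqrt2)$, and $w(1/\sqrt2)/\epsilon\to\sqrt{2/e}$ as $\epsilon\to0$.
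\end{proof}

\section{Proof of Theorem~\ref{thm:heat}}

We need two lemmas. The first says that a certain function of $e^y$ lies below two of its tangent lines.

\begin{lemma}
\label{lem:tangent}
Let $h>0$ and $0\le c\le h\coth h$, and define
\begin{equation}
\label{eq:N}
N(y):=(c-y)\int_0^1e^{2sy}\,ds .
\end{equation}
Then, for $y_0\in\{h,-h\}$ and every $y\in\mathbb R$,
\begin{equation}
\label{eq:tangent}
N(y)\le N(y_0)+N'(y_0)\bigl(e^{y-y_0}-1\bigr).
\end{equation}
\end{lemma}

\begin{proof}
Both sides of \eqref{eq:tangent} are affine in $c$, so it suffices to treat $c=0$ and $c=h\coth h$. If $c=0$, then $N(y)=(1-e^{2y})/2$, and the right side minus the left side equals $(e^y-e^{y_0})^2/2\ge0$.

Let $c=h\coth h$. Then
\[
N(y)=1+e^yF(y),\qquad F(y):=c\,\frac{\sinh y}{y}-\cosh y .
\]
The function $F$ is even, $F(\pm h)=0$, and
\[
\gamma:=-F'(h)=\frac{\cosh h}{h}-\frac1{\sinh h}>0 .
\]
We claim that
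\begin{equation}
\label{eq:F}
F(y)\le\gamma\bigl(1-e^{|y|-h}\bigr)\qquad\text{for all }y\in\mathbb R .
\end{equation}
For $y>0$, differentiation and the partial fraction expansion of $\coth$ give
\[
R(y):=-e^{-y}F'(y)=\frac{1-e^{-2y}}2\Bigl(1-c\,\frac{y\coth y-1}{y^2}\Bigr)
=\frac{1-e^{-2y}}2\Bigl(1-\sum_{n\ge1}\frac{2c}{y^2+\pi^2n^2}\Bigr).
\]
The first factor is positive and increasing. The second factor is increasing, and it is positive at $y=h$ because $R(h)=\gamma e^{-h}>0$. Hence $R(y)\le R(h)$ for $0<y\le h$, and $R(y)\ge R(h)$ for $y\ge h$. The function $G(y):=\gamma(1-e^{y-h})-F(y)$ satisfies $G(h)=0$ and $G'(y)=e^y(R(y)-R(h))$. So $G\ge0$ on $[0,\infty)$, and \eqref{eq:F} follows because $F$ is even.

Now $N(\pm h)=1$, $N'(-h)=\gamma e^{-h}$ and $N'(h)=-\gamma e^{h}$. For $y_0=-h$, inequality \eqref{eq:tangent} is equivalent to $F(y)\le\gamma(1-e^{-y-h})$, which follows from \eqref{eq:F} since $|y|\ge-y$. For $y_0=h$, it is equivalent to $F(y)\le\gamma(e^{h-y}-1)$, which follows from \eqref{eq:F} since $1-e^{|y|-h}\le1-e^{y-h}\le e^{h-y}-1$.
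\end{proof}

The second lemma compares the two heat filters in the semidefinite order.

\begin{lemma}
\label{lem:order}
Let $\bB,\tB,\bL,\tL,\epsilon$ be as in Theorem~\ref{thm:heat}. Let $a>0$ and $b=a+\epsilon$, and suppose that $\rho=\rho(a)$ in \eqref{eq:wrho} satisfies $\rho\ge1$. Then
\[
\rho\,\bigl(e^{-\bL}-e^{-a^2}\bI\bigr)\preceq e^{-\tL}-e^{-b^2}\bI .
\]
\end{lemma}

\begin{proof}
Set
\[
h=\frac{b^2-a^2}2,\qquad m=\frac{a^2+b^2}2,\qquad c=\frac{(a+b)^2}2=m+ab,\qquad w=e^{-a^2}-e^{-b^2}.
\]
The hypothesis $\rho\ge1$ means $b/a\ge e^{2h}$, so $h/c=(b-a)/(b+a)\ge\tanh h$. Thus Lemma~\ref{lem:tangent} applies with these values of $h$ and $c$.

\textit{Step 1: Duhamel's formula.} Let $\bE=\tB-\bB$, so that $\tL-\bL=\tB^\top\bE+\bE^\top\bB$. Integrating the derivative of $s\mapsto e^{-(t-s)\tL}e^{-s\bL}$ gives
\begin{equation}
\label{eq:duhamel}
e^{-t\bL}-e^{-t\tL}=\int_0^te^{-(t-s)\tL}\bigl(\tB^\top\bE+\bE^\top\bB\bigr)e^{-s\bL}\,ds .
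\end{equation}
Take $t=1$, fix a vector $\bv$, and put $\bp_s=e^{-s\bL}\bv$ and $\bq_s=e^{-(1-s)\tL}\bv$. By the Cauchy--Schwarz inequality,
\begin{equation}
\label{eq:cs}
\bv^\top\bigl(e^{-\bL}-e^{-\tL}\bigr)\bv\le\epsilon\int_0^1\Bigl(\|\tB\bq_s\|\,\|\bp_s\|+\|\bq_s\|\,\|\bB\bp_s\|\Bigr)ds .
\end{equation}

\textit{Step 2: separating the two Laplacians.} Let $r_s=e^{sa^2-(1-s)b^2}$. The arithmetic--geometric mean inequality gives
\[
\|\tB\bq_s\|\,\|\bp_s\|\le\frac{br_s}2\|\bp_s\|^2+\frac1{2br_s}\|\tB\bq_s\|^2,\qquad
\|\bq_s\|\,\|\bB\bp_s\|\le\frac{r_s}{2a}\|\bB\bp_s\|^2+\frac a{2r_s}\|\bq_s\|^2 .
\]
The weights are chosen so that both are equalities for the scalars $\bB=a$, $\tB=b$. The integrand in \eqref{eq:cs} is therefore at most
\[
\frac{r_s}{2a}\,\bv^\top(ab\,\bI+\bL)e^{-2s\bL}\bv+\frac1{2br_s}\,\bv^\top(ab\,\bI+\tL)e^{-2(1-s)\tL}\bv .
\]
We have $r_s=e^{-b^2}e^{2sm}$ and $1/r_s=e^{-a^2}e^{2(1-s)m}$. Also $ab\,\bI+\bL=c\bI-(m\bI-\bL)$, and likewise for $\tL$. Integrating over $s$ and using \eqref{eq:N}, we obtain, since $\bv$ is arbitrary,
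\begin{equation}
\label{eq:separated}
e^{-\bL}-e^{-\tL}\preceq\alpha\,N(m\bI-\bL)+\beta\,N(m\bI-\tL),\qquad
\alpha:=\frac{\epsilon e^{-b^2}}{2a},\quad\beta:=\frac{\epsilon e^{-a^2}}{2b}.
\end{equation}

\textit{Step 3: returning to the heat filters.} Let $\bP=e^{-\bL}-e^{-a^2}\bI$ and $\bQ=e^{-\tL}-e^{-b^2}\bI$. Apply \eqref{eq:tangent} to the eigenvalues of $m\bI-\bL$ with $y_0=h$, and to those of $m\bI-\tL$ with $y_0=-h$. Since $m-h=a^2$ and $m+h=b^2$, this gives
\begin{equation}
\label{eq:affine}
N(m\bI-\bL)\preceq N(h)\bI+e^{a^2}N'(h)\bP,\qquad
N(m\bI-\tL)\preceq N(-h)\bI+e^{b^2}N'(-h)\bQ .
\end{equation}
To evaluate the coefficients, we use, for $y\ne0$,
\[
N(y)=\frac{c-y}{2y}\,(e^{2y}-1),\qquad N'(y)=\frac{c-y}{y}\,e^{2y}-\frac{c}{2y^2}\,(e^{2y}-1),
\]
together with the identities
\[
\frac{c-h}h=\frac{2a}\epsilon,\qquad\frac{c+h}h=\frac{2b}\epsilon,\qquad\frac c{2h^2}=\frac1{\epsilon^2},\qquad
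e^{2h}-1=e^{b^2}w,\qquad1-e^{-2h}=e^{a^2}w .
\]
They yield
\[
\alpha N(h)=\beta N(-h)=\frac w2,\qquad
\alpha e^{a^2}N'(h)=1-\frac{we^{a^2}}{2a\epsilon},\qquad
\beta e^{b^2}N'(-h)=-1+\frac{we^{b^2}}{2b\epsilon}.
\]
The left side of \eqref{eq:separated} equals $w\bI+\bP-\bQ$. As $\alpha,\beta>0$, inequalities \eqref{eq:separated} and \eqref{eq:affine} combine to
\[
w\bI+\bP-\bQ\preceq w\bI+\bP-\bQ+\frac w{2\epsilon}\Bigl(\frac{e^{b^2}}b\,\bQ-\frac{e^{a^2}}a\,\bP\Bigr).
\]
Since $w>0$, the matrix in parentheses is positive semidefinite. Multiplying it by $be^{-b^2}$ gives $\rho\bP\preceq\bQ$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:heat}]
Multiplying $\bB$, $\tB$ and $\epsilon$ by $\sqrt t$, we may assume $t=1$. Let $\lambda=\lmax(\bL)$. If $\lambda=0$, then $\bB=\bO$ and $\|e^{-\tL}-\bI\|\le1-e^{-\epsilon^2}=\Omega(1,\epsilon,0)$.

Let $\lambda>0$. Take $a=\min\{\sqrt\lambda,\xi_*\}$ and $b=a+\epsilon$, and let $w$ and $\rho$ be as in \eqref{eq:wrho}. By Appendix~\ref{app:scalar}, $w=\Omega(1,\epsilon,\lambda)$ and $\rho\ge1$. We apply Lemma~\ref{lem:order} once as stated and once with $\bB$ and $\tB$ exchanged, which is allowed because its hypotheses are symmetric. This gives
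\begin{align*}
e^{-\bL}-e^{-\tL}&\preceq w\bI-(\rho-1)\bigl(e^{-\bL}-e^{-a^2}\bI\bigr),\\
e^{-\tL}-e^{-\bL}&\preceq w\bI-(1-\rho^{-1})\bigl(e^{-\bL}-e^{-b^2}\bI\bigr).
\end{align*}
If $a=\xi_*$, then $\rho=1$. Otherwise $a^2=\lambda$, and then $e^{-\bL}\succeq e^{-a^2}\bI\succeq e^{-b^2}\bI$. In either case both right sides are $\preceq w\bI$, which proves \eqref{eq:heat}.

For equality, take $\bB=\operatorname{diag}\bigl(\sqrt\lambda,\min\{\sqrt\lambda,\xi_*\}\bigr)$ and $\tB=\bB+\epsilon\bI$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:main}}

\begin{proof}
By \eqref{eq:filter},
\[
\begin{split}
\tilde\bx_k'-\bx_k'={}&\bigl(e^{-t_d\tL_{k,d}}-e^{-t_d\bL_{k,d}}\bigr)\bigl(\bx_{k,d}(0)+\bx_k(0,0)\bigr)\\
&+\bigl(e^{-t_u\tL_{k,u}}-e^{-t_u\bL_{k,u}}\bigr)\bigl(\bx_{k,u}(0)+\bx_k(0,0)\bigr).
\end{split}
\]
Theorem~\ref{thm:heat}, with $\bB=\bB_k$ and with $\bB=\bB_{k+1}^\top$, bounds the norms of the two matrix differences by $\Omega_d$ and $\Omega_u$. This proves \eqref{eq:main}. The corollary follows from \eqref{eq:simple}.
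\end{proof}

\section{Proof of Proposition~\ref{prop:network}}

\begin{proof}
Let $f(\xi)=\xi e^{-t\xi^2}$. For the dilation \eqref{eq:dilation}, the upper right block of $f(\bA)$ is $e^{-t\bB^\top\bB}\bB^\top$. We have $\max|f|=(2et)^{-1/2}$ and $f'(\xi)=(2t)^{-1}\mathbb E[Z^2e^{iZ\xi}]$ with $Z\sim\mathcal N(0,2t)$. So Lemma~\ref{lem:fourier} applies with a probability measure, and
\[
\|e^{-t\bB^\top\bB}\bB^\top\|\le(2et)^{-1/2},\qquad
\|e^{-t\tB^\top\tB}\tB^\top-e^{-t\bB^\top\bB}\bB^\top\|\le\|\tB-\bB\| .
\]
Consider the four matrices that multiply the features from the left in \eqref{eq:layer}. Their norms sum to at most $\Gamma$, both before and after the perturbation. By the last display and Theorem~\ref{thm:heat}, the norms of their changes sum to at most $\eta$.

Let $n_l=\max_k\|\bX_k^l\|_F$ and $d_l=\max_k\|\tilde\bX_k^l-\bX_k^l\|_F$. The assumptions on $\sigma$ and on the weights give
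\[
n_l\le\mu\Gamma n_{l-1},\qquad d_l\le\mu\Gamma d_{l-1}+\mu\eta\,n_{l-1},\qquad d_0=0 .
\]
By induction, $n_l\le(\mu\Gamma)^ln_0$ and $d_l\le l\mu^l\Gamma^{l-1}\eta\,n_0$.
\end{proof}

\section{Proof of Theorem~\ref{thm:sharp} and Corollary~\ref{cor:sharp}}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
The upper bounds follow from Theorem~\ref{thm:heat}, since $\Omega$ is nondecreasing in $\lambda$. For the lower bounds, let $\xi>0$ be a singular value of $\bB$, with unit vectors $\bu,\bv$ such that $\bB\bv=\xi\bu$ and $\bB^\top\bu=\xi\bv$. For $\tB=\bB+\epsilon\bu\bv^\top$ we have $\tL\bv=(\xi+\epsilon)^2\bv$, so
\begin{equation}
\label{eq:shift}
\bigl(e^{-t\bL}-e^{-t\tL}\bigr)\bv=\bigl(e^{-t\xi^2}-e^{-t(\xi+\epsilon)^2}\bigr)\bv .
\end{equation}
Taking $\xi=\|\bB_j\|$ proves (i).

For (ii), let $\lambda\ge2j+2$ be an even integer. The matrices $\bB_j$ and $\bB_j^\top$ have the same nonzero singular values. By \eqref{eq:shift}, it suffices to construct complexes with $\|\bB_j\|^2\le\lambda$ for which the nonzero eigenvalues of $\bB_j^\top\bB_j$, taken together, are dense in $[0,\lambda]$. We use two standard operations.

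Start with the path on $n\ge2$ nodes, whose graph Laplacian has the eigenvalues $2-2\cos(\pi i/n)$, $0\le i<n$. A Cartesian product with a single edge replaces the set $S$ of Laplacian eigenvalues by $S\cup(S+2)$. Apply this product $(\lambda-2j-2)/2$ times. In the resulting graph, $\bB_1^\top\bB_1$ has the same nonzero eigenvalues as the graph Laplacian $\bB_1\bB_1^\top$.

Next, let $\mathcal Y$ be a complex of dimension $r\ge1$ with $r$-th incidence matrix $\mathbf C$. Its suspension is obtained by adding two nodes $p,q$ and the simplices $[p,\tau]$ and $[q,\tau]$ for all $\tau\in\mathcal Y$. Since $\partial[p,\tau]=\tau-[p,\partial\tau]$ for $\tau\in\mathcal Y_r$, and likewise for $q$, its $(r+1)$-th incidence matrix $\mathbf C'$ satisfies
\[
\mathbf C'=\begin{bmatrix}\bI&\bI\\-\mathbf C&\bO\\ \bO&-\mathbf C\end{bmatrix},\qquad
(\mathbf C')^\top\mathbf C'=\begin{bmatrix}\mathbf C^\top\mathbf C+\bI&\bI\\ \bI&\mathbf C^\top\mathbf C+\bI\end{bmatrix}.
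\]
Vectors of the form $(\bv,-\bv)$ and $(\bv,\bv)$ show that if $\mathbf C^\top\mathbf C$ has spectrum $S$, then $(\mathbf C')^\top\mathbf C'$ has spectrum $S\cup(S+2)$.

Suspend the graph $j-1$ times. In total we have applied $\lambda/2-2$ operations. So $\bB_j^\top\bB_j$ has its spectrum in $[0,\lambda]$, and this spectrum contains
\[
2-2\cos(\pi i/n)+2i'\qquad\text{for all integers }1\le i<n,\quad0\le i'\le\lambda/2-2 .
\]
As $n$ varies, these numbers are dense in $[0,\lambda]$. The case $\lambda=\infty$ follows by choosing a finite even $\lambda\ge\max\{2j+2,\xi_*^2\}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sharp}]
Use the complexes above with $j=k$ and $\bB=\bB_k$. Choose $\bE_k=\epsilon\bu\bv^\top$, $\bE_{k+1}=\bO$, $\bx_k(0,0)=\bx_{k,u}(0)=\bO$ and $\bx_{k,d}(0)=\bv$. Note that $\bv=\bB_k^\top(\bu/\xi)$ is the lower projection of a $(k-1)$-signal. By \eqref{eq:old}, \eqref{eq:shift} and the monotonicity of $C_d$,
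\[
C_d(t,\epsilon,\lambda)\ge e^{-t\xi^2}-e^{-t(\xi+\epsilon)^2}
\]
for a dense set of $\xi\in[0,\sqrt\lambda]$. Hence $C_d\ge\Omega$. The argument for $C_u$ is the same, with $j=k+1$, $\bB=\bB_{k+1}^\top$, and the lower and upper terms exchanged. The last assertion follows from the limit in Proposition~\ref{prop:scalar}, on taking $\lambda\ge1/(2t)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:fixed}}
\label{app:fixed}

\begin{proof}
Write $W=W(\bB,t,\epsilon)$.

\textit{Upper bound.} Both heat filters lie between $\bO$ and $\bI$, so $W\le1$. By \eqref{eq:duhamel},
\[
\|e^{-t\bL}-e^{-t\tL}\|\le\epsilon\int_0^t\bigl(\|\tB e^{-s\tL}\|+\|\bB e^{-s\bL}\|\bigr)\,ds .
\]
Here $\|\bB e^{-s\bL}\|$ is the maximum of $\xi e^{-s\xi^2}$ over the singular values of $\bB$. This function of $\xi$ is $1$-Lipschitz, and by Weyl's inequality the ordered singular values of $\bB$ and $\tB$ differ by at most $\epsilon$. Hence $\|\tB e^{-s\tL}\|\le\|\bB e^{-s\bL}\|+\epsilon$.

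By the definition of $\kappa$, every singular value of $\bB$ satisfies $\xi\le\kappa/t$ or $\xi\ge1/\kappa$. Thus
\[
\|\bB e^{-s\bL}\|\le\frac\kappa t+\sup_{\xi\ge1/\kappa}\xi e^{-s\xi^2}.
\]
The supremum equals $(2es)^{-1/2}$ for $s\le\kappa^2/2$ and $\kappa^{-1}e^{-s/\kappa^2}$ for larger $s$. Its integral over $(0,\infty)$ is $2\kappa/\sqrt e$. Therefore
\[
W\le2\bigl(1+2/\sqrt e\bigr)\kappa\epsilon+t\epsilon^2\le5\kappa\epsilon+t\epsilon^2 .
\]

\textit{Lower bound.} The kernel of $\bB_j$ is nontrivial by assumption. So is the kernel of $\bB_j^\top$: it contains the constant vectors if $j=1$, and the image of $\bB_{j-1}^\top\ne\bO$ if $j\ge2$. Choose unit vectors $\bv_0\in\ker\bB$ and $\bu_0\in\ker\bB^\top$. For $\bE=\epsilon\bu_0\bv_0^\top$, we have $\bL\bv_0=\bO$ and $\tL\bv_0=\epsilon^2\bv_0$. Since $1-e^{-z}\ge(1-e^{-1})\min\{1,z\}$ for $z\ge0$, this gives
\begin{equation}
\label{eq:low1}
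W\ge1-e^{-t\epsilon^2}\ge\tfrac12\min\{1,t\epsilon^2\}.
\end{equation}
We claim that also
\begin{equation}
\label{eq:low2}
W\ge\tfrac12\min\{1,\kappa\epsilon\}.
\end{equation}
Let $\xi$ be a singular value that attains $\kappa$, with unit singular vectors $\bu,\bv$ as before. If $\xi<\epsilon$, then $\kappa\epsilon\le t\xi\epsilon\le t\epsilon^2$, and \eqref{eq:low2} follows from \eqref{eq:low1}.

If $\xi\ge\epsilon$, put $\theta=\epsilon/\xi\le1$, $\hat\bv=\bv\cos\theta+\bv_0\sin\theta$ and $\bE=\xi\bu(\hat\bv-\bv)^\top$. Then $\|\bE\|=2\xi\sin(\theta/2)\le\epsilon$. A compact singular value decomposition of $\bB+\bE$ is obtained from one of $\bB$ by replacing $\bv$ with $\hat\bv$. Hence $e^{-t\bL}-e^{-t\tL}=(1-e^{-t\xi^2})(\hat\bv\hat\bv^\top-\bv\bv^\top)$, and
\[
W\ge(1-e^{-t\xi^2})\sin\theta\ge(1-e^{-1})\sin(1)\,\min\{1,t\xi^2\}\,\frac\epsilon\xi\ge\tfrac12\kappa\epsilon .
\]
This proves \eqref{eq:low2}. Averaging \eqref{eq:low1} and \eqref{eq:low2} gives $W\ge\frac14\min\{1,\kappa\epsilon+t\epsilon^2\}$.
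\end{proof}

\end{document}
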